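# On Extended Formulations For Steiner Trees With Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldmann and Rai [IPEC 2021] showed that STEINER TREE with $k$ terminals and non-negative weights is solved by a linear program (LP) of size $O(3^k|E|)$. They also showed that the convex hull of all inclusion-minimal Steiner trees can have exponential extension complexity for $k=2$, which reflects the hardness of finding long paths. We ask whether non-negativity is still needed when negative weights cause no such hardness. We show in two settings that it is, even for semidefinite programs (SDPs).

In acyclic digraphs with $n$ vertices, we find a minimum Steiner arborescence in randomized time $2^k n^{O(1)}$ for polynomially bounded integer weights of either sign. Nevertheless, the worst-case linear and semidefinite extension complexities of the corresponding polytope are $n^{\Theta(k)}$. In undirected graphs with two terminals, the problem with polynomially bounded integer weights is randomized fixed-parameter tractable in the number $f$ of negative edges. We prove that LPs and SDPs need size $n^{\Omega(f)}$, even if the edges that may be negative are known in advance. Both lower bounds are unconditional, and hold for all large enough values of the parameter once $n$ exceeds a fixed polynomial in it.

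## 1 Introduction

Many efficient algorithms in combinatorial optimization have a polyhedral counterpart: a small linear program that depends only on the input graph and receives the weights as its objective function. For a fixed-parameter tractable (FPT) problem with parameter $k$, one hopes for such a program of size $g(k)n^{O(1)}$. We study how this depends on the signs of the weights in the STEINER TREE problem.

Let $G=(V,E)$ be a graph with $n$ vertices and a set $T$ of $k$ terminals. A *Steiner tree* is a tree in $G$ that contains $T$ and has only terminals as leaves. If $G$ is directed, we are also given a root $r\notin T$. A *Steiner arborescence* is then a tree that is directed towards $r$, contains $T$, and has only terminals as sources. In both cases $ST(G,T)\subseteq\mathbb R^E$ denotes the convex hull of the characteristic vectors of the solutions.

An *LP of size $q$* consists of $q$ linear inequalities and any number of linear equations, in the edge variables $x$ and in auxiliary variables. In an *SDP of size $q$*, the inequalities are replaced by the condition that a symmetric $q\times q$ matrix, depending affinely on the variables, is positive semidefinite. LPs are the diagonal case. We call such a program *exact* for a family of weight functions if

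- the projection of its feasible region to $x$ contains $ST(G,T)$, and
- for each $w$ in the family, minimizing $w^\top x$ gives the same value as over $ST(G,T)$.

The linear or semidefinite *extension complexity* of $ST(G,T)$ is the least size of a program that is exact for all weights.

Feldmann and Rai [10] gave an LP of size $O(3^k|E|)$ that is exact for all non-negative weights, in graphs and in digraphs. It is the polyhedral counterpart of the Dreyfus-Wagner algorithm [8]. They also showed that $ST(G,T)$ can have extension complexity $2^{\Omega(n)}$ with two terminals, as it has the Hamiltonian path polytope as a face. That face needs both cycles and many negative edges, and optimizing over it is NP-hard. This suggests the following question.

> *Does a parameterized LP for Steiner trees need non-negative weights, or does it only need weights for which the problem remains tractable?*

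In general digraphs, one terminal and one negative arc already make the problem NP-hard, because it is NP-hard to find a path through a given arc [11]. Two natural cases remain: undirected graphs with few negative edges, and acyclic digraphs.

Consider first an undirected graph with two terminals and integer weights in $[-W,W]$, of which $f$ are negative. This case can be solved in randomized time $3^f(nW)^{O(1)}$ by the algorithm of Björklund, Husfeldt, and Taslaman [3].¹ Our first result shows that this algorithm has no polyhedral counterpart.

▶ **Theorem 1.** *There are constants $\varepsilon,C>0$ such that for all $f\ge C$ and $n\ge f^C$ there is an undirected graph with $n$ vertices, two terminals, and a set $F$ of at most $f$ edges, with the following property. Every LP or SDP that is exact for all integer weights in $[-f,f]$ that are non-negative outside $F$ has size at least $n^{\varepsilon f}$.*

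In acyclic digraphs longest paths are easy, and the lower bound of [10] does not apply. Here we determine the extension complexity up to the constant in the exponent.

▶ **Theorem 2.** *There are constants $\varepsilon,C>0$ such that for all $k\ge C$ and $n\ge k^C$ there is an acyclic digraph with $n$ vertices, a root, and $k$ terminals, with the following property. Every LP or SDP that is exact for all weights in $\{-2,-1,\dots,4\}$ has size at least $n^{\varepsilon k}$.*

▶ **Theorem 3.** *If $G$ is an acyclic digraph, then $ST(G,T)$ has linear extension complexity $O(n^{k+1})$. For integer weights in $[-W,W]$, a minimum weight Steiner arborescence in $G$ can be found by a bounded-error randomized algorithm in time $2^k(nW)^{O(1)}$.*

The weights in both lower bounds are small enough for the respective algorithms to run in FPT time. We do not prove a matching upper bound for Theorem 1, and we do not know whether the algorithm of Theorem 3 can be made deterministic or polynomial in $\log W$. We have not optimized the constants.

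---
¹ That algorithm finds a shortest cycle through $j$ given edges of an unweighted graph in time $2^jn^{O(1)}$. Guess the negative edges used and delete the other negative edges. Replace every non-negative edge $e$ by a path of length $n\,w(e)+1$, and join the terminals by one more prescribed edge.

### 1.1 Our techniques

For Theorem 3 we evaluate a Dreyfus-Wagner type recurrence in characteristic two. The recurrence also generates trees that visit a vertex twice, which are the branching walks of Nederlof [21]. In an acyclic digraph these cancel by the exchange argument of Lindström [20] and Gessel and Viennot [14]. This is done in section 2.

The lower bounds start from an unsatisfiable system of $\Theta(k)$ parity equations, and from the inequality saying that some equation is violated. Göös, Jain, and Watson [15] used this inequality for independent set polytopes. The system has only $2^{O(k)}$ assignments, so to reach $n^{\Omega(k)}$ each variable must be hidden from both the tree and the weight function. We let two long disjoint paths of the tree pass through a bottleneck, and the variable records which path uses which bottleneck vertex. The tree does not reveal where the bottleneck is, and the weights do not reveal where the paths run.

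The resulting slack matrix is only known to equal the parity slack on an exponentially small fraction of its entries, so we cannot apply the lifting theorems for pattern matrices [18, 19]. In section 3 we prove a lifting theorem for this situation. It uses a smoothing lemma of Kothari and Lin [18] and the random restrictions of Lee, Raghavendra, and Steurer [19]. However, noise that is strong enough to hide the bottleneck would move the paths onto expensive edges. Our new step is to smooth the weight side first and then transfer its low-degree dependence to the tree side. This lets the paths and the weights be perturbed together. Section 4 derives Theorems 1 and 2.

### 1.2 Related results

Buchanan [7] gave extended formulations of FPT size for vertex covers. Gajarský, Hliněný, and Tiwary [12] proved an $n^{\Omega(\sqrt k)}$ lower bound on LPs for independent sets of size $k$, where the optimization problem is itself W[1]-hard.

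That tractability does not imply small formulations is known from the perfect matching polytope, by Rothvoß [24] for LPs and by a recent preprint [22] for SDPs. The polytope of Theorem 2 behaves differently: it has polynomial size for every fixed $k$, but the degree of the polynomial must grow linearly with $k$. Kothari and Lin [18] and Pelleriti and Pokutta [23] recently proved nearly exponential and exponential SDP lower bounds for constraint satisfaction problems. For systems with $O(k)$ Boolean variables such bounds are at most $2^{O(k)}$, which is compatible with FPT size. We know of no earlier result that excludes FPT size in either of our settings, even for LPs.

## 2 Upper bounds in acyclic digraphs

Throughout this section $G$ is a simple acyclic digraph. We begin with the extended formulation.

▶ **Lemma 4.** *$ST(G,T)$ has linear extension complexity $O(n^{k+1})$.*

**Proof.** For a set $B\subseteq V\setminus(T\cup\{r\})$ with $|B|\le k-1$, let $P_B$ consist of all $x\ge0$ with $x(\delta^+(r))=0$ and

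$$
\begin{aligned}
x(\delta^+(v))&=1 &&\text{for } v\in T\cup B,\\
x(\delta^-(v))&\ge 1 &&\text{for } v\in B,\\
x(\delta^-(v))=x(\delta^+(v))&\le 1 &&\text{for } v\notin T\cup B\cup\{r\}.
\end{aligned}
$$

After splitting every vertex into an in-copy and an out-copy, these are network flow constraints, so $P_B$ is an integral polytope.

In an integral point, every terminal and every non-root vertex with an incoming arc has exactly one outgoing arc. Since $G$ is acyclic, all chosen arcs lead to $r$. Only terminals can be sources, so the point is a Steiner arborescence. Conversely, a Steiner arborescence has at most $k-1$ vertices of in-degree at least two, and hence lies in some $P_B$.

Thus $ST(G,T)$ is the convex hull of at most $n^{k-1}$ polytopes with $O(n^2)$ inequalities each. By Balas [1], the convex hull of polytopes with $q_i$ inequalities has an extension of size $\sum_i(q_i+1)$. ◀

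For the algorithm we may assume that terminals have no incoming arcs. Otherwise we replace each terminal by a new source, joined to it by an arc of weight zero. Take variables $X_e$ for $e\in E$ and $Y_t$ for $t\in T$, and work in the commutative ring $\mathbb F_2[X,Y]/(Y_t^2:t\in T)$. In topological order, define

$$Z_t=Y_t\quad(t\in T),\qquad Z_v=\prod_{uv\in E}(1+X_{uv}Z_u)-1\quad(v\notin T).\tag{1}$$

▶ **Lemma 5.** *The coefficient of $\prod_{t\in T}Y_t$ in $Z_r$ is $\sum_A\prod_{e\in A}X_e$, where $A$ ranges over all Steiner arborescences.*

**Proof.** A *routing* of a non-empty set $T'\subseteq T$ to $v$ consists of one $t\to v$ path for each $t\in T'$. Its monomial has one factor for each distinct suffix of positive length of these paths, namely the variable of the first arc of the suffix. Grouping the terminals by the last arcs of their paths, we see by induction that the coefficient of $\prod_{t\in T'}Y_t$ in $Z_v$ is the sum of the monomials of all routings of $T'$ to $v$.

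Consider the routings of $T$ to $r$. Call a vertex a *conflict* if two distinct suffixes start at it. The routings without conflicts correspond to the Steiner arborescences and have the required monomials. It remains to pair up the other routings.

Let $v$ be the last conflict in a fixed topological order. Distinct suffixes starting at $v$ then have distinct first arcs. Let $S_1,S_2$ be the two whose first arcs come first in a fixed order of $E$. In every path ending with $S_1$ replace this suffix by $S_2$, and vice versa. This changes the routing, but not the set of suffixes that start at $v$ or later. The operation is therefore an involution without fixed points.

The same exchange maps the suffixes that start before $v$ bijectively to those of the new routing, and it preserves their first arcs. Hence the two monomials are equal and cancel. ◀

**Proof of Theorem 3.** The first statement is Lemma 4. For the second, substitute $X_e=a_eX^{w(e)}$ in (1), where the $a_e$ are independent uniform elements of a field of characteristic two with between $4n$ and $8n$ elements. All coefficients become Laurent polynomials in $X$ with exponents of absolute value $O(knW)$. Each of the $O(|E|)$ multiplications is a subset convolution, which takes $O(k^22^k)$ operations on coefficients [2].

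By Lemma 5, no exponent smaller than the optimum occurs in the result. By the Schwartz-Zippel lemma, the optimum occurs with probability at least $3/4$. We reduce the error by repetition, and find an optimal arborescence by deleting arcs one at a time whenever this leaves the optimum unchanged. ◀

## 3 Hiding a parity system

In this section we prove the matrix lower bound behind Theorems 1 and 2. The *psd rank* of a non-negative matrix $M$ is the least $q$ for which $M(\xi,\lambda)=\operatorname{tr}(A(\xi)B(\lambda))$ with positive semidefinite $q\times q$ matrices $A(\xi)$ and $B(\lambda)$.

For every large even $\rho$ there is a simple cubic graph $H=(U,D)$ with $\rho$ vertices such that $|\delta(X)|\ge|X|/6$ whenever $|X|\le\rho/2$ [4]. Fix $b\in\mathbb F_2^U$ with $\sum_vb_v=1$. An assignment $z\in\mathbb F_2^D$ *violates* $v$ if $\sum_{e\in\delta(v)}z_e\ne b_v$. Summing these equations shows that some vertex is always violated, and so

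$$\varphi(z):=|\{v\in U: z\text{ violates }v\}|-1\ \ge\ 0 .$$

The *degree* of a real function of $z$ refers to its expansion in the characters $\chi_S(z)=(-1)^{\sum_{e\in S}z_e}$. We need the following form of a theorem of Grigoriev, whose proof is recalled in Appendix A.

▶ **Lemma 6** ([17]). *There is a linear functional $\tilde{\mathbb E}$ on the real functions of $z$ such that $\tilde{\mathbb E}\varphi=-1$, $|\tilde{\mathbb E}\chi_S|\le1$ for all $S$, and $\tilde{\mathbb E}\psi^2\ge0$ for all $\psi$ of degree at most $\rho/96$.*

We now describe how $z$ is hidden. Let $L$ be a positive integer and let $\mathfrak S$ be the group of the 24 permutations of $[4]$. A *block* is a graph with layers $0,\dots,L+1$. Each layer is a copy of $[L^4]\times[4]$, and consecutive layers are completely joined. We take $N$ blocks and index their layers by $\Lambda=[N]\times\{0,\dots,L+1\}$.

A *choice of strands* is a pair $\xi=(a,\sigma)\in[L^4]^\Lambda\times\mathfrak S^\Lambda$. It defines two disjoint paths through each block: *strand* $s\in\{1,2\}$ of block $i$ visits the vertex $(a_{ij},\sigma_{ij}(s))$ of layer $j$.

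A *labelling* is a tuple
$$\lambda=(\tau,u,\gamma,\pi)\in[L]^N\times[L^4]^N\times\mathfrak S^N\times\mathfrak S^{\Lambda\times[L^4]}.$$
It gives the vertex $(y,l)$ in layer $j$ of block $i$

- the label $(-,\pi_{ijy}(l))$ if $j<\tau_i$,
- the label $(+,\pi_{ijy}(l))$ if $j>\tau_i$,
- the label $(0,\gamma_i(l))$ if $j=\tau_i$ and $y=u_i$,

and no label otherwise. Each label $(0,l)$ occurs exactly once in each block, which makes layer $\tau_i$ a bottleneck.

A *state* of block $i$ is a triple $c_i=(c_i^-,c_i^0,c_i^+)\in\mathfrak S^3$. Given $\tau$, write $c_{ij}=c_i^-$ for $j<\tau_i$ and $c_{ij}=c_i^+$ for $j>\tau_i$. Under $(\xi,\lambda)$, the layer $(i,j)$ *matches* $c_i$ if

- $j\ne\tau_i$ and $\pi_{ija_{ij}}\sigma_{ij}=c_{ij}$, or
- $j=\tau_i$, $a_{ij}=u_i$, and $\gamma_i\sigma_{ij}=c_i^0$.

If all layers match, then strand $s$ carries the label $(-,c_i^-(s))$ before the bottleneck, $(0,c_i^0(s))$ in it, and $(+,c_i^+(s))$ after it.

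▶ **Theorem 7.** *Let $\rho$ be even and sufficiently large, $N\ge3\rho/2$, $L\ge N^{100}$, and $p=\lfloor\rho/6000\rfloor$. For every $z$ let states $c_1(z),\dots,c_N(z)$ be given, each depending on at most six coordinates of $z$. Let $M(\xi,\lambda)$ be a non-negative matrix such that*

1. *$M$ is a sum of functions, each of which depends only on the parts of $\xi$ and $\lambda$ in at most three blocks, and*
2. *for all $\xi,\lambda,z$, the difference $|M(\xi,\lambda)-\varphi(z)|$ is at most $N$ times the number of layers $(i,j)$ that do not match $c_i(z)$.*

*Then the psd rank of $M$ is larger than $L^{p/6}$.*

Before the proof we state the smoothing lemma. For a random matrix $Z$ put $\|Z\|=(\mathbb E\|Z\|_F^2)^{1/2}$. A matrix-valued function $Q$ on a finite power $\mathfrak S^I$ has an Efron-Stein decomposition $Q=\sum_{S\subseteq I}Q^S$. Here $Q^S$ depends only on the coordinates in $S$, and the summands are orthogonal under the uniform distribution. An *$\eta$-noisy copy* of a point is obtained by resampling each coordinate uniformly and independently with probability $1-e^{-\eta}\le\eta$. Averaging over a noisy copy defines the operator $\mathcal N_\eta Q=\sum_Se^{-\eta|S|}Q^S$.

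The next lemma is due to Kothari and Lin, who prove a sharper version on the Boolean cube. Since we need it on $\mathfrak S^I$, we give their argument in Appendix A.

▶ **Lemma 8** (cf. [18]). *Let $B$ map $\mathfrak S^I$ to symmetric $q\times q$ matrices with $0\preceq B\preceq\beta\,\mathrm{Id}$. Let $\eta>0$ and let $p\ge1$ be an integer. Then $\mathcal N_\eta B=QQ^\top$ for a matrix-valued function $Q$ with the following property. Let $J\subseteq I$ be a random set that contains any $p$ given coordinates with probability at most $\theta^p$, and put*
$$Q^{\rm hi}=\sum_{|S\cap J|\ge p}Q^S,\qquad Q^{\rm lo}=Q-Q^{\rm hi}.$$
*If $\omega$ is uniform and independent of $J$, then $\|Q^{\rm hi}(\omega)\|^2\le q\beta\,(\theta p^2/\eta)^p$.*

**Proof of Theorem 7.** Suppose that $M(\xi,\lambda)=\operatorname{tr}(A(\xi)B(\lambda))$ with positive semidefinite matrices of order $q\le L^{p/6}$. We will approximate $\varphi$ by a sum of squares of low degree, contradicting Lemma 6.

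By the second assumption, $M\le\rho+N^2(L+2)\le L^2$. We rescale the factors in the usual way (cf. [6]). Restrict all matrices to the sum of the ranges of the $A(\xi)$. Take a convex combination of the $A(\xi)$ with maximum determinant, and change the basis so that it becomes the identity, transforming the $B(\lambda)$ inversely. Maximality gives $\operatorname{tr}A(\xi)\le q$, and $\operatorname{tr}B(\lambda)$ is a convex combination of entries of $M$. Hence
$$A(\xi)\preceq q\,\mathrm{Id},\qquad B(\lambda)\preceq L^2\,\mathrm{Id}.$$

*A random pair for each $z$.* Choose $a,\tau,\gamma,\sigma^\circ,\pi^\circ$ independently and uniformly, where $\sigma^\circ$ and $\pi^\circ$ have the same ranges as $\sigma$ and $\pi$. Put $u_i=a_{i\tau_i}$ and
$$J_1=\{(i,j,a_{ij}):j\ne\tau_i\},\qquad J_2=\{(i,\tau_i):i\in[N]\}.$$
None of this depends on $z$. Now write $c_i=c_i(z)$ and proceed as follows.

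1. Obtain $\sigma$ from $\sigma^\circ$ by setting $\sigma_{i\tau_i}=\gamma_i^{-1}c_i^0$ for all $i$.
2. Let $\sigma'$ be an $L^{-1/4}$-noisy copy of $\sigma$.
3. Obtain $\pi$ from $\pi^\circ$ by setting $\pi_{ija_{ij}}=c_{ij}(\sigma'_{ij})^{-1}$ for all coordinates in $J_1$.
4. Let $\pi'$ be an $L^{-2}$-noisy copy of $\pi$.

For every $z$, the point $\pi$ is uniform and independent of $(a,\tau,\gamma)$, and $\sigma$ is uniform and independent of $(a,\tau)$. Define
$$g(z)=\mathbb E\,M\big((a,\sigma'),(\tau,u,\gamma,\pi')\big).$$

A layer can fail to match only if its coordinate in $J_2$ is resampled in step 2, or its coordinate in $J_1$ is resampled in step 4. The second assumption therefore gives
$$|g-\varphi|\le N\big(NL^{-1/4}+N(L+2)L^{-2}\big)\le2N^{-23}.$$
The blocks are independent, and the distribution in block $i$ depends only on $c_i$. By the first assumption, $g-\varphi$ has degree at most 18, so it has at most $N^{18}$ non-zero Fourier coefficients. By Cauchy-Schwarz and Parseval,
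$$|\tilde{\mathbb E}(g-\varphi)|\le N^9\cdot2N^{-23}<1/2.\tag{2}$$

*Smoothing the labelling.* For each $(\tau,u,\gamma)$ apply Lemma 8 to $\pi\mapsto B(\tau,u,\gamma,\pi)$ with $\eta=L^{-2}$ and exponent $p$, and call the result $Q$. Averaging over $\pi'$ gives
$$g(z)=\|A(a,\sigma')^{1/2}Q(\pi)\|^2.$$
Conditioned on $(\tau,u,\gamma)$, the set $J_1$ satisfies the hypothesis of the lemma with $\theta=L^{-4}$. Splitting $Q$ with respect to $J_1$, we get
$$\|A(a,\sigma')^{1/2}Q^{\rm hi}(\pi)\|^2\le q^2L^2(p^2L^{-2})^p\le q^2L^{2-p}.\tag{3}$$

*Transferring the dependence on $\sigma'$.* Identify $J_1$ with $\Lambda\setminus J_2$. For $S\subseteq J_1$ let $Q_S$ be the sum of all $Q^{S'}$ with $S'\cap J_1=S$, so that $Q^{\rm lo}=\sum_{|S|<p}Q_S$.

Consider all pairs $(S,\alpha)$ with $S\subseteq\Lambda$, $|S|<p$, and $\alpha\in\mathfrak S^S$. Their number $d$ is at most $(24|\Lambda|)^p$. If $S$ meets $J_2$, put $R_{S,\alpha}=0$. Otherwise let $R_{S,\alpha}$ be the value of $Q_S$ at a point that equals $c_{ij}\alpha_{ij}^{-1}$ on $S$ and $\pi^\circ$ outside $J_1$. By step 3,
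$$Q^{\rm lo}(\pi)=\sum_{(S,\alpha)}\mathbf 1[\sigma'|_S=\alpha]\;R_{S,\alpha}.$$
Let $v(\sigma')\in\{0,1\}^d$ be the vector of these indicators. Stack the matrices $R_{S,\alpha}$ vertically into a matrix $R$, and put
$$\hat A_a(\sigma')=v(\sigma')v(\sigma')^\top\otimes A(a,\sigma').$$
Then
$$\|A(a,\sigma')^{1/2}Q^{\rm lo}(\pi)\|_F^2=\operatorname{tr}\big(R^\top\hat A_a(\sigma')R\big).\tag{4}$$

The matrix $R$ depends on neither $\sigma^\circ$ nor $\sigma'$, while the function $\hat A_a$ depends on neither $\tau$ nor $z$. The latter has order $dq$ and satisfies $0\preceq\hat A_a\preceq dq\,\mathrm{Id}$. Moreover, for fixed $(a,\tau,\gamma)$ the $Q_S$ are orthogonal, so
$$\mathbb E_{\pi^\circ}\|R\|_F^2=\sum_{|S|<p}24^{|S|}\|Q_S\|^2\le24^p\|Q\|^2\le24^pqL^2.\tag{5}$$

*Smoothing the strands.* For each $a$ apply Lemma 8 to $\hat A_a$ with $\eta=L^{-1/4}$ and exponent $8p$, and call the result $P$. Averaging (4), first over $\sigma'$, shows
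$$\|A(a,\sigma')^{1/2}Q^{\rm lo}(\pi)\|=\|P(\sigma)^\top R\|.$$
Conditioned on $a$, the set $J_2$ satisfies the hypothesis of the lemma with $\theta=1/L$. We split $P$ with respect to $J_2$. Since $\sigma$ and $R$ are independent given $(a,\tau,\gamma)$, inequality (5) yields
$$\|P^{\rm hi}(\sigma)^\top R\|^2\le24^pqL^2\,(dq)^2\,(64p^2L^{-3/4})^{8p}\le q^3L^{2-p}.\tag{6}$$
In the last step we used $24^pd^2\le L^{3p}$ and $64p^2\le L^{1/4}$.

*The contradiction.* Put $h(z)=\|P^{\rm lo}(\sigma)^\top R\|^2$. Fix $a,\tau,\gamma,\sigma^\circ,\pi^\circ$. Each summand of $P^{\rm lo}(\sigma)$ then depends on fewer than $8p$ states, and each entry of $R$ on fewer than $p$ states. So $h$ is an average of sums of squares of functions of degree at most $54p\le\rho/96$, and thus $\tilde{\mathbb E}h\ge0$.

By (3), (6), and the triangle inequality,
$$|\sqrt g-\sqrt h|\le2q^{3/2}L^{1-p/2}\le2L^{1-p/4}.$$
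As $g\le L^2$, this gives $|g-h|\le8L^{2-p/4}$. For large $\rho$ we obtain
$$|\tilde{\mathbb E}(g-h)|\le2^{3\rho/2}\cdot8L^{2-p/4}<1/2.$$
Together with (2) this implies $\tilde{\mathbb E}\varphi>-1$, contradicting Lemma 6. ◀

## 4 Lower bounds for Steiner tree formulations

We now turn choices of strands into Steiner trees, and labellings into weight functions. The link to the size of a program is the factorization theorem.

▶ **Theorem 9** ([5, 16]). *Let $x_\xi$ be points of $ST(G,T)$, and let the inequalities $w_\lambda^\top x\ge m_\lambda$ be valid for $ST(G,T)$. If an LP or SDP of size $q$ is exact for all $w_\lambda$, then the matrix $(w_\lambda^\top x_\xi-m_\lambda)$ has psd rank at most $q+1$.*

### 4.1 Acyclic digraphs

Take one block for each edge of $H$, so that $N=3\rho/2$, and direct its edges from each layer to the next. Each block receives two terminals, with arcs to all vertices of its layer 0.

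For each $v\in U$ add a vertex $\bar v$ with an arc to the root $r$. For each way of choosing one vertex from the last layer of each of the three blocks of $\delta(v)$, add a *merge vertex* of $v$. It has arcs from these three vertices and an arc to $\bar v$. The resulting digraph $G$ is acyclic. It has $3\rho$ terminals and $O(\rho L^{12})$ vertices.

Fix a first and a second end of every edge of $H$. Given a labelling $\lambda$, a block vertex has *colour* $0$ if its label is $(\cdot,1)$ and colour $1$ if its label is $(\cdot,2)$. All other vertices are uncoloured. The *reading* of a coloured vertex in the block of $e$ is its colour for the first end of $e$, and the opposite colour for the second end. Two kinds of arcs can be *bad*.

- An arc inside a block is bad unless its ends are coloured alike.
- The arc leaving a merge vertex of $v$ is bad unless the three in-neighbours of the merge vertex are coloured and their readings for $v$ sum to $b_v$.

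Consider the affine function
$$\Psi_\lambda(x)=\sum_{\text{layers }K}\big(2-x(\delta^+(K))\big)+\sum_{\text{merge }\mu}\big(3x(\delta^+(\mu))-x(\delta^-(\mu))\big)+\sum_{v\in U}(1-x_{\bar vr})+\sum_{e\text{ bad}}x_e .$$
Its linear part $w_\lambda$ has coefficients in $\{-2,\dots,4\}$.

▶ **Lemma 10.** *The inequality $\Psi_\lambda(x)\ge1$ is valid for $ST(G,T)$.*

**Proof.** Let $x$ be the characteristic vector of a Steiner arborescence. Only two terminals reach any block, so at most two vertices of each layer are used. Hence every summand of $\Psi_\lambda(x)$ is a non-negative integer. Suppose that all of them vanish.

Then the two paths in each block are disjoint and monochromatic. Their colours differ, since the bottleneck layer contains only one vertex of each colour.

Exactly $3\rho$ arcs enter merge vertices, and each used merge vertex receives three of them. Every $\bar v$ is used and is not a source, so each $v\in U$ has exactly one used merge vertex. For $e=vv'$, the merge vertices of $v$ and $v'$ receive different paths of the block of $e$. They therefore read the same value $z_e$. As no bad arc is used, $z$ violates no vertex, which is impossible. ◀

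**Proof of Theorem 2.** Given $\xi$, connect the two terminals of each block to its two strands. Assign strand 1 to the first end of the corresponding edge of $H$, and strand 2 to the second end. The three strands assigned to $v$ determine a merge vertex, through which we connect them to $\bar v$ and to $r$. This is a Steiner arborescence $x_\xi$. By Lemma 10, the matrix $M(\xi,\lambda)=\Psi_\lambda(x_\xi)-1$ is non-negative.

The first three sums in $\Psi_\lambda$ vanish at $x_\xi$, so $M+1$ counts the bad arcs of $x_\xi$. This gives the first assumption of Theorem 7.

In the state $c_e(z)$, let all three permutations be the identity if $z_e=0$, and the transposition $(1\,2)$ otherwise. If the strands carry the labels prescribed by these states, then they are monochromatic and both ends of $e$ read $z_e$. The bad arcs then correspond to the violated vertices, so $M=\varphi(z)$. A layer that does not match changes at most two labels, and hence the status of at most four arcs of $x_\xi$. This gives the second assumption.

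Let $\rho$ be the largest even integer with $3\rho\le k$, and let $L=\lfloor n^{1/13}\rfloor$. If $C$ is large enough, then $L\ge N^{100}$ and $G$ has at most $n-5$ vertices. We reach exactly $k$ terminals and $n$ vertices by adding at most five terminals with an arc to $r$, and isolated vertices. By Theorems 7 and 9, every exact program has size at least $L^{p/6}-1=n^{\Omega(k)}$. ◀

### 4.2 Undirected graphs with few negative edges

A single path has no merge vertices, so we need another way to compare variables. We first build a graph $\Gamma$ of size $O(\rho)$, and then hide it in blocks.

Let $\mathcal C$ be the conflict graph [9] of the parity system. Its nodes are the pairs $(v,\alpha)$, where $v\in U$ and $\alpha\in\mathbb F_2^{\delta(v)}$ sums to $b_v$. Two nodes are adjacent if they assign different values to some edge of $H$. This graph has $4\rho$ nodes and is 9-regular. It has no independent set of size $\rho$, since such a set would satisfy the system. Every $z$ defines the independent set $I(z)$ of all nodes that agree with $z$, and $|I(z)|=\rho-1-\varphi(z)$.

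The graph $\Gamma$ has two kinds of vertices, *visible vertices* and *gates*. For each node of $\mathcal C$ it contains a *ladder* with 30 rungs, a variant of the exclusive-or gadget of Garey, Johnson, and Tarjan [13].

- Rung $j$ consists of two gates $g_{j,0},g_{j,1}$ and an edge of $F$. The ends of this edge are visible, and each is adjacent to both gates.
- For $j<30$ and $\beta\in\{0,1\}$, *rail* $\beta$ of gap $j$ is an edge between $g_{j,1-\beta}$ and $g_{j+1,\beta}$.
- The gaps $3,6,\dots,27$ are assigned bijectively to the nine edges of $\mathcal C$ at the node. In each of these gaps, both rails are subdivided by a new gate.

For each edge of $\mathcal C$, identify the gates that subdivide rail 1 in its two gaps. The three gates belonging to this edge form a *contact*.

Finally, order the ladders and add visible vertices $t_0,\dots,t_{4\rho}$. Join $t_{i-1}$ to both gates of the first rung of ladder $i$, and $t_i$ to both gates of its last rung. The edge from $t_{i-1}$ to the gate $g_{1,0}$ of ladder $i$ is *marked*. The terminals are $t_0$ and $t_{4\rho}$, and $|F|=120\rho$.

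A path traverses consecutive rungs in *mode* $\beta$ if, read in the direction of increasing $j$, it enters each at $g_{j,\beta}$, crosses its edge of $F$, and leaves at $g_{j,1-\beta}$. For an independent set $I$ of $\mathcal C$, let $P_I$ traverse the ladders of $I$ in mode 1 and the others in mode 0, crossing each edge of $F$ in a fixed direction. This is a path between the terminals with $4\rho-|I|$ marked edges.

▶ **Lemma 11.** *Every path $P$ between the terminals of $\Gamma$ that contains $F$ uses at least $3\rho+1$ marked edges.*

**Proof.** In every rung, $P$ joins the two ends of the edge of $F$ to different gates. Each of these gates thus has exactly one edge of $P$ leaving the rung. Also, $P$ cannot use both rails of an unsubdivided gap, as this would close a cycle.

Consider the rungs $3j+1,3j+2,3j+3$ of a ladder. The middle one must use exactly one rail on each side, and these two rails have the same number $\beta$. Each outer rung then uses exactly one edge on its other side. So the whole triple is traversed in mode $\beta$.

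A gate subdividing rail 0 has degree two. Therefore the triple on one side of it has mode 0 if and only if the triple on the other side does, and every ladder has a single mode.

A ladder in mode 1 uses two edges at each of its shared gates. Hence these ladders form an independent set of $\mathcal C$, and there are at most $\rho-1$ of them. Every other ladder uses its marked edge. ◀

To construct $G$, keep the visible vertices, and replace the gates of each rung and of each contact by a block. Thus $N=120\rho+18\rho=138\rho$.

Eight edges of $\Gamma$ meet the gates of a given block. We call four of them *lower* and the other four *upper*. For a rung, the lower edges are those going to the ends of its edge of $F$. For a contact, they are those going to the preceding rungs. In each block, number the lower edges, the upper edges, and the gates, each starting from 1.

The *port* of an edge of $\Gamma$ at a visible end is that vertex. Its port at a gate is layer $0$ of the gate's block if the edge is lower there, and layer $L+1$ if it is upper. For each edge of $\Gamma$, join its two ports completely. This defines a simple graph $G$ with $O(\rho L^5)$ vertices that contains $F$.

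Given a labelling $\lambda$, interpret the labels $(-,l)$, $(+,l)$, and $(0,l)$ as the $l$-th lower edge, upper edge, and gate of the block, respectively. If there is no $l$-th gate, the vertex is unlabelled. Label every visible vertex by itself. Now each vertex of $\Gamma$ is the label of exactly one vertex of $G$.

An edge of $G$ outside $F$ is *good* if its ends are labelled by the same edge of $\Gamma$, or by a vertex and an incident edge. Otherwise it is *bad*. With $\Delta=3\rho+1$, define
$$
w_\lambda(e)=\begin{cases}
-\Delta&\text{if }e\in F,\\
\Delta&\text{if }e\text{ is bad},\\
1&\text{if }e\text{ is good and joins some }t_i\text{ to a vertex labelled by a marked edge},\\
0&\text{otherwise.}
\end{cases}
$$

▶ **Lemma 12.** *The inequality $w_\lambda^\top x\ge\Delta-\Delta|F|$ is valid for $ST(G,\{t_0,t_{4\rho}\})$.*

**Proof.** The inequality holds for any path that misses an edge of $F$ or uses a bad edge. For any other path between the terminals, list in order its vertices that are labelled by vertices of $\Gamma$. Their labels are distinct.

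Two consecutive listed vertices are either joined by an edge of $F$, or all vertices between them are labelled by one edge of $\Gamma$, which is incident with both labels. So the labels form a path between the terminals of $\Gamma$ that contains $F$. By Lemma 11 it has at least $\Delta$ marked edges, and each of them contributes an edge of weight 1. ◀

**Proof of Theorem 1.** The paths $P_I$ all visit the visible vertices and the blocks in the same order and through the same ports, and they visit each block twice. Given $\xi$, replace the $s$-th visit to each block by its strand $s$, traversed from the entry port to the exit port. This gives a path $x_\xi$ between the terminals of $G$ that contains $F$ and does not depend on $I$. By Lemma 12, the matrix
$$M(\xi,\lambda)=w_\lambda^\top x_\xi-\Delta+\Delta|F|$$
is non-negative. The weight of each edge of the path depends on at most two blocks, which gives the first assumption of Theorem 7.

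The two visits of $P_{I(z)}$ to block $i$ use different edges and different gates. So there is a state $c_i(z)$ in which $c_i^-(s)$, $c_i^0(s)$, and $c_i^+(s)$ are the numbers of the lower edge, the gate, and the upper edge of visit $s$. Take the lexicographically first such state. It depends on the modes of at most two ladders, and hence on at most six coordinates of $z$.

If the strands carry the labels prescribed by these states, then $x_\xi$ has no bad edge and
$$M=4\rho-|I(z)|-\Delta=\varphi(z).$$
A layer that does not match changes the weights of at most four edges of the path, each by at most $\Delta$. Since $4\Delta\le N$, the second assumption holds as well.

Let $\rho$ be the largest even integer with $120\rho\le f$, and let $L=\lfloor n^{1/6}\rfloor$. If $C$ is large enough, then $L\ge N^{100}$ and $G$ can be padded to $n$ vertices with isolated ones. All weights are integers in $[-f,f]$, and they are negative only on $F$. By Theorems 7 and 9, every exact program has size at least $L^{p/6}-1=n^{\Omega(f)}$. ◀

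## References

1. E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.
2. A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Fourier meets Möbius: fast subset convolution. In *STOC*, 2007.
3. A. Björklund, T. Husfeldt, and N. Taslaman. Shortest cycle through specified elements. In *SODA*, 2012.
4. B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9:241–244, 1988.
5. G. Braun, S. Pokutta, and D. Zink. Affine reductions for LPs and SDPs. *Mathematical Programming*, 173, 2019.
6. J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153, 2015.
7. A. Buchanan. Extended formulations for vertex cover. *Operations Research Letters*, 44:374–378, 2016.
8. S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1:195–207, 1971.
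9. U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.
10. A. E. Feldmann and A. Rai. On extended formulations for parameterized Steiner trees. In *IPEC*, 18:1–18:16, 2021.
11. S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10:111–121, 1980.
12. J. Gajarský, P. Hliněný, and H. R. Tiwary. Parameterized extension complexity of independent set and related problems. arXiv:1511.08841.
13. M. R. Garey, D. S. Johnson, and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM Journal on Computing*, 5:704–714, 1976.
14. I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. *Advances in Mathematics*, 58:300–321, 1985.
15. M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47:241–269, 2018.
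16. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.
17. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.
18. P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
19. J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.
20. B. Lindström. On the vector representations of induced matroids. *Bulletin of the London Mathematical Society*, 5:85–90, 1973.
21. J. Nederlof. Fast polynomial-space algorithms using inclusion-exclusion. *Algorithmica*, 65:868–884, 2013.
22. OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
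23. N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
24. T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6):41, 2017.

## A Proofs of Lemmas 6 and 8

For completeness, this appendix gives the arguments of [17] and [18] in the form used in section 3.

**Proof of Lemma 6.** Write $b(X)=\sum_{v\in X}b_v$. If $S=\delta(X)$ for some $X$ with $|X|\le\rho/4$, set $\tilde{\mathbb E}\chi_S=(-1)^{b(X)}$. Such a set $X$ is unique because $H$ is connected. For all other $S$ set $\tilde{\mathbb E}\chi_S=0$.

We have $\tilde{\mathbb E}1=1$. The indicator that $v$ is violated is $(1-(-1)^{b_v}\chi_{\delta(v)})/2$, on which $\tilde{\mathbb E}$ vanishes. Thus $\tilde{\mathbb E}\varphi=-1$.

Call two sets of at most $\rho/96$ edges equivalent if their symmetric difference is a cut. For inequivalent sets, $\tilde{\mathbb E}\chi_S\chi_{S'}=0$. Fix a representative $S_0$ of a class. By expansion, each member $S$ satisfies $S\triangle S_0=\delta(X_S)$ for a set $X_S$ with at most $6\cdot2\rho/96=\rho/8$ vertices. For two members we get $S\triangle S'=\delta(X_S\triangle X_{S'})$, and so
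$$\tilde{\mathbb E}\chi_S\chi_{S'}=(-1)^{b(X_S)}(-1)^{b(X_{S'})}.$$
The matrix $(\tilde{\mathbb E}\chi_S\chi_{S'})$ is therefore block diagonal, with positive semidefinite blocks of rank one. ◀

**Proof of Lemma 8.** Write $m(Q)=\sum_S|S|^p\|Q^S\|^2$. Since $\Pr[|S\cap J|\ge p]\le(\theta|S|)^p$, it suffices to find $Q$ with $QQ^\top=\mathcal N_\eta B$ and $m(Q)\le q\beta(p^2/\eta)^p$.

Let $\kappa=2^{-1/p}$, so that $1-\kappa\ge1/(2p)$, and let $\eta_j=\eta(1-\kappa)\kappa^j$. Starting from $B_0=B$, define
$$G_j=\mathcal N_{\eta_j}\big(B_j^{1/2}\big),\qquad B_{j+1}=\mathcal N_{\eta_j}B_j-G_j^2 .$$
A random symmetric matrix $Y$ with $0\preceq Y\preceq y\,\mathrm{Id}$ satisfies
$$0\preceq\mathbb EY^2-(\mathbb EY)^2\preceq\mathbb E\big(Y-\tfrac y2\mathrm{Id}\big)^2\preceq\tfrac{y^2}4\mathrm{Id}.$$
By induction, $0\preceq B_j\preceq4^{-j}\beta\,\mathrm{Id}$. For every $\ell$, telescoping gives
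$$\mathcal N_\eta B=\sum_{j<\ell}\mathcal N_{\eta\kappa^{j+1}}(G_j^2)+\mathcal N_{\eta\kappa^\ell}B_\ell .$$

A noisy copy of $\omega$ is distributed as $\zeta\omega$, where $\zeta$ is a noisy copy of the identity of $\mathfrak S^I$. Hence the $j$-th summand equals $Q_jQ_j^\top$, where $Q_j(\omega)$ is the horizontal concatenation of the matrices $\sqrt{\Pr[\zeta]}\,G_j(\zeta\omega)$ over all $\zeta$. Translations preserve the norms of the Efron-Stein components. Using $\max_{s\ge0}s^pe^{-2\eta_js}=(p/(2e\eta_j))^p$, we get
$$m(Q_j)=m(G_j)\le\Big(\frac p{2e\eta_j}\Big)^p\big\|B_j^{1/2}\big\|^2\le2^{-j}q\beta\Big(\frac{p^2}{e\eta}\Big)^p .$$
These bounds sum to at most $(2/e)\,q\beta(p^2/\eta)^p$.

The square root $Q_*$ of the remainder $\mathcal N_{\eta\kappa^\ell}B_\ell$ satisfies $m(Q_*)\le|I|^p4^{-\ell}q\beta$. For large $\ell$, the concatenation $Q=(Q_0,\dots,Q_{\ell-1},Q_*)$ therefore has the required properties. ◀
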